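# Edge Resource Rental with Anonymous Cloud Feedback: Minimax Regret of Bandit Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider that rents edge servers under a budget sees the demand of a site only by renting it. All other requests reach its cloud with their origin hidden, and this anonymous traffic has been considered of little use for learning. We prove that counting it changes the minimax regret. Consider $N$ sites with contexts from a known distribution, $T$ time slots, adversarially varying demand of total mean at most $\Lambda$, and any class of $e^d$ rental policies. If the budget covers a bounded number of sites, the minimax regret is, up to logarithmic factors,
$$\min\Big\{T,\ \sqrt{NTd},\ N+\sqrt{\Lambda Td}+\min\big\{\sqrt{VTd},\,(NVTd^2)^{1/3}\big\}\Big\},$$
where $V$ measures the noise of the count. Without the count it is $\min\{T,\sqrt{NTd}\}$, even for $\Lambda=1$. Thus one anonymous number per slot, at any finite noise level, removes the number of sites from the leading term. For Hölder demand and independent sites, we also give a polynomial-time algorithm that does not know the context distribution. Its regret is optimal, up to logarithmic factors, jointly in $N$, $T$, $\Lambda$, $V$ and the budget.

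## I. Introduction

Mobile edge computing lets an Application Service Provider (ASP) serve its users from nearby base stations. On a shared platform the ASP pays for each server it uses, so it must choose a few sites, and a capacity for each, before it knows the local demand. Chen and Xu [1] formalized this as the edge resource rental (ERR) problem and treated it as a contextual combinatorial multi-armed bandit (CC-MAB). Suppose that at most $m$ of $N$ sites can be rented at once, and that demand is $\alpha$-Hölder in a $D$-dimensional context. Their regret bound is then $O(mN\,T^{(2\alpha+D)/(3\alpha+D)}\log T)$.

The factor $N$ is a serious obstacle in dense deployments, where cells can outnumber active users [2]. Later bounds have better exponents, but they still multiply a power of $N$ by the complexity of the demand patterns. Under bandit feedback such a product is unavoidable, even if the total demand is bounded by a constant [3].

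The ASP has one more observation, however. Every request that is not served at the edge reaches its cloud, so it knows the total demand of each slot. We call this total the *counter*. In [1] it is noted that cloud traffic is observable, but it is set aside because user locations are hidden.

There are three difficulties in using the counter. First, it cannot tell which site produces a constant stream of requests. It can only show how a site's demand varies with that site's context. Second, this information concerns mean demand, whereas capacity limits make utility nonlinear. Third, the counter carries the noise of the entire network. We overcome all three, with the following contributions.

1) We formulate ERR with a counter. Prices, capacities and the policy class are arbitrary. Contexts may be dependent across sites, and demand patterns may change adversarially.

2) We design *Counter-Assisted Edge Resource Rental* (CAERR). For constant $m,\Lambda,V$ its regret is $\tilde O(N+\sqrt{Td})$, which is the usual full-information rate plus an additive $N$. A bound of this form is impossible with bandit feedback alone [3].

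3) We prove a lower bound that matches up to logarithmic factors for each fixed $m$. It shows that the term $(NVTd^2)^{1/3}$ is the true price of a noisy counter.

4) For Hölder demand, we let the counter drive a dynamic partition of the context space. This algorithm accepts any approximate knapsack solver, and we prove a matching lower bound that includes the dependence on $m$.

Section II reviews related work and Section III gives the model. Section IV presents CAERR and its analysis. Section V treats Hölder demand, and Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

Bandit learning was applied to edge service placement in [4] and to the choice of capacity in [1]. Adaptive discretization improves the time exponent for CC-MAB [5], and the exponent $(\alpha+D)/(2\alpha+D)$ is classical for bandits with covariates [6]. These works learn only from the selected arms.

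For a policy class $\Pi$ with $d=\ln|\Pi|$, exponential weights give regret $\tilde O(\sqrt{mNTd})$ [7], [8]. Qin and Zhang [9] attain the corresponding optimal rate with a regression oracle. Without contexts, $s$-sparse rewards allow regret $\tilde O(N+\sqrt{sT})$ [10]. The closest work is by Erez et al. [3], who asked whether this extends to contexts and showed that it does not. For $m=s=1$ they obtain the minimax rate $\tilde\Theta(\min\{|\Pi|+\sqrt T,\sqrt{NTd}\})$. Erez and Koren [11] obtain $\tilde O(|\Pi|+\sqrt{smTd})$ for semi-bandits. We use additional feedback, under assumptions on the contexts, to replace the additive $|\Pi|$ by $N$. Our hard instances adapt the idea in [3] of hiding one good context–arm pair behind a safe arm.

Correlating an aggregate with individual covariates is known from learning with label proportions [12], slate evaluation [13] and additive regression [14]. Lemma 1 is a version of that device. Noisy side observations are studied in [15], where each observation is attached to an identified arm. We also borrow the entropy plus log-barrier regularizer of [10], the thresholding of rarely played arms [16], optimistic bonuses [7], variance-sensitive confidence bounds [17], and optimism with approximate solvers [18]. The new elements are an estimator that combines anonymous and identified feedback, and a barrier placed on $\tilde O(N)$ groups of policies instead of on every policy.

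## III. System Model

### A. Resource Rental and ASP Utility

As in [1], there are $N$ small-cell base stations (SBSs). In each slot the ASP chooses $\mathbf f=(f_1,\dots,f_N)$, where $f_n$ lies in a finite set $F_n\ni0$ of capacities and has price $w_n(f_n)$. Let $\mathcal F$ be the set of decisions with $\sum_n w_n(f_n)\le B$. Each of them rents at most $m$ SBSs.

The demand $\lambda_n^t$ at SBS $n$ is scaled to $[0,1]$. The utility in [1] is $u_n^t(f;\lambda)=\min\{\lambda,\lambda^{\max}(f)\}\Delta_n^t(f)$, where $\lambda^{\max}(f)$ is the admission limit and $\Delta_n^t(f)$ is the delay reduction, which we take in $[0,1]$. We use only that $u_n^t$ is known and that
$$0\le u_n^t(f;\lambda)\le\lambda\,\mathbf 1\{f>0\}.\tag{1}$$

### B. Contexts and the Counter

Users outside all small cells generate a further demand $\lambda_0^t\ge0$. The counter is $Y^t=\sum_{n=0}^N\lambda_n^t$. There is a *shared context* $z^t\in\{1,\dots,Z\}$, such as the time of day. Each SBS also has a *local context* $x_n^t$, such as its user population. (The bounds quoted above are for $Z=1$.) A slot proceeds as follows.

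1. Knowing the past, the environment chooses $z^t$, the utilities, a forecast $\hat Y^t$ of the counter, and the conditional law of the demands given the local contexts. The ASP sees all of these except the law.
2. The vector $\mathbf x^t=(x_1^t,\dots,x_N^t)$ is drawn from a distribution $\mathcal D_{z^t}$ and revealed. The ASP chooses $\mathbf f^t\in\mathcal F$.
3. The demands are drawn from the chosen law. The ASP observes $Y^t$, and it observes $\lambda_n^t$ wherever $f_n^t>0$.

We write $\mathbb E_t$ for expectation given everything up to the end of step 1.

**Assumption 1 (Locality and load).** There are functions $\mu_n^t$ with $\mathbb E_t[\lambda_n^t\mid\mathbf x^t]=\mu_n^t(x_n^t)$ for $n\ge1$, and $\mathbb E_t[\lambda_0^t\mid\mathbf x^t]$ does not depend on $\mathbf x^t$. Moreover, $\sum_{n\ge1}\mathbb E_t\lambda_n^t\le\Lambda$.

**Assumption 2 (Counter quality).** For some $\sigma,\kappa>0$ with $\sigma^2/\kappa\le V$, we have $\mathbb E_t\exp(|Y^t-\hat Y^t|/\sigma)\le6$. Also, under each $\mathcal D_z$ and for all square-integrable $g_1,\dots,g_N$,
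$$\operatorname{Var}\Big(\sum_n g_n(x_n)\Big)\ge\kappa\sum_n\operatorname{Var}g_n(x_n).\tag{2}$$

Locality is also assumed in [1]. Condition (2) says that effects of different local contexts cannot cancel. It holds with $\kappa=1$ for independent contexts. It also holds if, with probability $\kappa$, arbitrarily dependent contexts are redrawn independently from their marginals.

Throughout, $N,T\ge2$ and $1\le m\le\Lambda\le\min\{N,V\}$. The value $V=\infty$ means that the counter is not observed. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides powers of $\ln(NT)$.

## IV. Edge Resource Rental as a Bandit with a Counter

### A. Oracle Solution and Regret

A policy maps $(z,\mathbf x)$ to $\mathcal F$. Let $\Pi$ be a finite class of policies with $\ln|\Pi|\le d$, where $d\ge1$. Put $U^t(\pi)=\mathbb E_t\sum_n u_n^t(\pi_n(z^t,\mathbf x^t);\lambda_n^t)$. The Oracle uses the best policy in $\Pi$, and the regret is
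$$R(T)=\max_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\Big[U^t(\pi)-\sum_n u_n^t(f_n^t;\lambda_n^t)\Big].$$
In this section the ASP knows the distributions $\mathcal D_z$ and the constants in Assumptions 1 and 2. No smoothness is assumed.

### B. Counter-Assisted Edge Resource Rental Algorithm

We first describe what can be read from the counter.

**Lemma 1 (Decoding).** Let $r_1(\mathbf x),\dots,r_N(\mathbf x)$ be square-integrable with mean zero under $\mathcal D_{z^t}$. There is a function $W(\mathbf x)$, determined by the $r_n$ and $\mathcal D_{z^t}$, such that
$$\mathbb E_t\big[(Y^t-\hat Y^t)W\big]=\sum_n\mathbb E_t[r_n\mu_n^t],\qquad \mathbb E_tW^2\le\frac1\kappa\sum_n\mathbb E_t r_n^2 .$$

*Proof.* Consider the space of sums $\sum_n g_n(x_n)$ of centered square-integrable functions. By (2) and Cauchy–Schwarz, the functional $\sum_n g_n\mapsto\sum_n\mathbb E_t[r_ng_n]$ is well defined on it and has squared norm at most $\kappa^{-1}\sum_n\mathbb E_tr_n^2$. Let $W$ be its Riesz representer in the $L^2$ closure of the space. Then $W$ is centered. The identity follows because $\mathbb E_t[Y^t-\hat Y^t\mid\mathbf x^t]$ equals $\sum_n\mu_n^t(x_n^t)$ plus a constant. ∎

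For independent contexts, $W=\sum_n\mathbb E_t[r_n\mid x_n]$. Since the $r_n$ have mean zero, the counter measures only differences of demand within an SBS. The level from which these differences are taken must be learned by renting.

*1) Policy groups.* Let $H=\lceil\log_2(NT)\rceil$ and $\bar V=V\ln^2(6T)$. Fix a learning rate $\eta\le1/\bar V$ and put $\theta=m\eta\le1$.

For a given $z$, let $I_n^\pi(\mathbf x)=\mathbf 1\{\pi_n(z,\mathbf x)>0\}$, and let $a_n^\pi$ be its mean under $\mathcal D_z$. For $\ell=1,\dots,H$, the *group* with index $(z,n,\ell)$ consists of the policies with $2^{-\ell}<a_n^\pi\le2^{1-\ell}$. Empty groups are discarded. For a distribution $P$ on $\Pi$ and a group $G$, define
$$P(G)=\sum_{\pi\in G}P(\pi),\qquad \bar P(G)=\sum_{\pi\in G}P(\pi)a_n^\pi .$$
By construction,
$$\bar P(G)\ge a_n^\pi P(G)/2\quad\text{for every }\pi\in G.\tag{3}$$
Our regularizer sums over all groups, of which there are at most $ZNH$:
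$$\Psi(P)=\frac1\eta\sum_\pi P(\pi)\ln P(\pi)-2\sum_G\ln\bar P(G).$$

*2) Rarely observed rentals.* Fix a slot in which the ASP follows a policy $\pi^t\sim P$. We drop the index $t$ where possible and use only the groups of $z^t$. Let $G_n^\pi$ be the group of $\pi$ at SBS $n$. If $a_n^\pi\le2^{-H}$, there is no such group, and $n$ is omitted from all the sums below that involve $\pi$.

SBS $n$ is rented with probability $p_n(\mathbf x)=\sum_{\pi\in\Pi} P(\pi)I_n^\pi(\mathbf x)$, where this sum includes every policy. Call $G$ *light* if $P(G)<\theta$, and *heavy* otherwise. The rentals of $\pi$ that are observed too rarely for importance weighting are marked by
$$J_n^\pi(\mathbf x)=\begin{cases}I_n^\pi(\mathbf x),&G_n^\pi\text{ light},\\ I_n^\pi(\mathbf x)\,\mathbf 1\{p_n(\mathbf x)<\theta\},&G_n^\pi\text{ heavy}.\end{cases}$$
Set $J_n^\pi=0$ for omitted $n$. Put $j_n^\pi=\mathbb E_tJ_n^\pi$ and $j^\pi=\sum_nj_n^\pi$. On the marked rentals we replace utility by demand, which is an upper bound by (1). This removes the nonlinearity.

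*3) Policy scores.* Let $A_n=\mathbf 1\{f_n^t>0\}$. For a group $G$ at SBS $n$, define
$$\omega_G(\mathbf x)=\frac{\sum_{\pi\in G}P(\pi)I_n^\pi(\mathbf x)}{\bar P(G)},\qquad \hat\nu_G=\frac{\mathbf 1\{\pi^t\in G\}A_n\lambda_n}{\bar P(G)}.$$
Then $\mathbb E_t\omega_G=1$ and $\mathbb E_t\hat\nu_G=\mathbb E_t[\omega_G\mu_n]$. So $\hat\nu_G$ estimates the demand level on the contexts where $G$ rents the SBS.

The counter transfers this level to the marked rentals. Let $W^\pi$ be given by Lemma 1 for the mean-zero functions $r_n^\pi=J_n^\pi-j_n^\pi\omega_{G_n^\pi}$, with $r_n^\pi=0$ for omitted $n$. Write $[y]_b$ for $y$ clipped to $[-b,b]$, and let $\xi=[Y-\hat Y]_{\sigma\ln(6T)}$. The score of $\pi$ is $\hat g=\hat g_{\rm dir}+\hat g_{\rm lev}+\hat g_{\rm cnt}$, whose direct, level and counter parts are
$$\begin{aligned}
\hat g_{\rm dir}(\pi)&=\sum_n(I_n^\pi-J_n^\pi)\frac{A_n\,u_n(\pi_n;\lambda_n)}{p_n},\\
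\hat g_{\rm lev}(\pi)&=\sum_nj_n^\pi\,\hat\nu_{G_n^\pi},\\
\hat g_{\rm cnt}(\pi)&=[\xi W^\pi]_{1/\eta}+3\eta\bar Vj^\pi .
\end{aligned}\tag{4}$$
All functions are evaluated at the current contexts, and $0/0=0$.

> **Algorithm 1: CAERR**
>
> **Input:** $\Pi$, $T$, $\eta$. For $t=1,\dots,T$:
> 1. Let $P^t$ maximize $\langle P,\sum_{s<t}\hat g^s\rangle-\Psi(P)$ over distributions on $\Pi$.
> 2. Observe the contexts, draw $\pi^t\sim P^t$, and rent $\mathbf f^t=\pi^t(z^t,\mathbf x^t)$.
> 3. Observe the counter and the demands at the rented SBSs.
> 4. Compute $\hat g^t$ by (4) with $P=P^t$.

### C. Performance Analysis

Put $\bar j=m\min\{1,\eta NH\}$. Appendix A shows that $\bar j$ bounds the $P^t$-average of $j^\pi$. We treat the bias of the scores and the stability of the update separately.

**Lemma 2 (Bias).** In every slot, $\mathbb E_t\hat g^t(\pi)\ge U^t(\pi)-2/(\eta T)$ for all $\pi$, and
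$$\langle P^t,\mathbb E_t\hat g^t-U^t\rangle\le\eta mH\Lambda+6\eta\bar V\bar j+1/(\eta T).$$

*Proof.* See Appendix A. ∎

**Lemma 3 (Stability).** Let $D_\Psi$ be the Bregman divergence of $\Psi$. In every slot,
$$\mathbb E_t\big[\langle P^{t+1}-P^t,\hat g^t\rangle-D_\Psi(P^{t+1},P^t)\big]\le C\eta\,(mH\Lambda+\bar V\bar j).$$

*Proof.* See Appendix B. ∎

**Theorem 1.** Under Assumptions 1 and 2, CAERR with any $\eta\le1/\bar V$ satisfies
$$R(T)\le C\Big[\frac d\eta+ZNH\ln(ZNT)+\eta mH\Lambda T+\eta m\bar VT\min\{1,\eta NH\}\Big].$$

*Proof.* The entropy term makes every $P^t$ strictly positive. Let $\mathcal L_t(P)=\langle P,\sum_{s\le t}\hat g^s\rangle-\Psi(P)$. Optimality of $P^t$ gives $\mathcal L_{t-1}(P^{t+1})\le\mathcal L_{t-1}(P^t)-D_\Psi(P^{t+1},P^t)$. Telescoping yields the standard inequality, valid for any $P^*$:
$$\sum_t\langle P^*-P^t,\hat g^t\rangle\le\Psi(P^*)-\Psi(P^1)+\sum_t\big[\langle P^{t+1}-P^t,\hat g^t\rangle-D_\Psi(P^{t+1},P^t)\big].\tag{5}$$

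Let $P^*$ put mass $1-1/(mT)$ on the Oracle policy. Divide the remaining mass equally among the groups, giving each share to one fixed member. Since $0\le U^t\le m$, using $P^*$ in place of the Oracle loses at most $1$ in total. Also $\bar P^*(G)\ge2^{-H}/(mTZNH)$ for every $G$, so $\Psi(P^*)\le CZNH\ln(ZNT)$. Finally, $\Psi(P^1)\ge-d/\eta$.

The ASP's conditional expected utility in slot $t$ is $\langle P^t,U^t\rangle$. Take expectations in (5) and apply Lemmas 2 and 3. ∎

The counter is consulted only for rarely observed rentals. This is why its noise enters at order $\eta^2$ when $\eta$ is small.

### D. Parameter Design and Minimax Optimality

Define
$$R_0=\min\{mT,\sqrt{mNTd}\},\qquad \Gamma=\min\{\sqrt{mVTd},\,(mNVTd^2)^{1/3}\},$$
$$\Phi=\min\big\{R_0,\ ZN+\sqrt{m\Lambda Td}+\Gamma\big\}.$$

**Theorem 2 (Regret upper bound).** Under Assumptions 1 and 2 there is an algorithm with $R(T)=\tilde O(\Phi)$. If $\Phi<R_0$, it is CAERR with $\eta=\min\{1/\bar V,\sqrt{d/(m\Lambda T)},d/\Gamma\}$.

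*Proof.* See Appendix C. ∎

**Theorem 3 (Regret lower bound).** Let $m=1$, $N,T\ge C$ and $\ln(NT)\le d\le T$. For all $Z,\Lambda,V$ as in Section III, including $V=\infty$, there are a network with independent local contexts and a class $\Pi$ with $\ln|\Pi|\le d$ such that the following holds. Every algorithm has
$$R(T)\ge c\,\Phi/\ln(NT)$$
in some stationary environment satisfying Assumptions 1 and 2.

*Proof.* See Appendix D. ∎

Hence $\Phi$ is the minimax regret, up to logarithmic factors, for each fixed $m$. We do not claim that its dependence on $m$ is optimal. Three consequences follow for $m=1$.

- Without the counter the regret is $\tilde\Theta(R_0)$, even if $\Lambda=Z=1$. On the same instances, revealing the counter gives $\tilde O(N+\sqrt{Td})$.
- For any finite $V$, the regret is $\tilde\Theta(ZN+\sqrt{\Lambda Td})$ once $T\ge N^2V^2d/\Lambda^3$, provided this is below $R_0$.
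- A context shared by all sites costs an additive $ZN$. The counter helps only with local contexts.

### E. Complexity and Scalability

Like the algorithms of [3], [7], [11], CAERR stores a weight for every policy. It also computes expectations under $\mathcal D_z$. The next section removes both requirements for the smooth demand patterns considered in [1].

## V. Extension: Hölder Demand and Approximate Solutions

### A. Dynamic Partition Driven by the Counter

**Assumption 3 (Hölder demand).** We have $Z=1$, the slots are i.i.d., and the utilities and the forecast do not depend on $t$. The pairs $(x_n,\lambda_n)$ and $\lambda_0$ are mutually independent. Each $x_n$ has an unknown density at least $\rho>0$ on $[0,1]^D$. For some $L>0$ and $\alpha\in(0,1]$, the functions $v_n(f,x)=\mathbb E[u_n(f;\lambda_n)\mid x_n=x]$ satisfy
$$|v_n(f,x)-v_n(f,x')|\le L\|x-x'\|^\alpha .$$

Here we may take $\kappa=1$ and $\sigma=\sqrt V$. As in [1], a $\delta$-approximate solver returns a feasible decision worth at least $1/\delta$ of the optimum for given nonnegative rental values. The $\delta$-regret is
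$$R^\delta(T)=\mathbb E\sum_t\Big[\frac1\delta\max_{\mathbf f\in\mathcal F}\sum_nv_n(f_n,x_n^t)-\sum_nv_n(f_n^t,x_n^t)\Big].$$

Split $[0,1]^D$ into $h^D$ equal hypercubes, and let $\iota=\ln(8Nh^DT^3\max_n|F_n|)$. For a list of $s$ observations with average $\bar y$, define the upper confidence bound
$$\mathrm{ucb}=\big(\sqrt{\bar y}+\sqrt{2\iota/s}\big)^2 .$$
For an empty list use $\bar y=0$ and $s=1$. Let $C_1$ be a large absolute constant.

> **Algorithm 2: Rental with a counter-driven partition**
>
> Act arbitrarily in slot 1. For $t_0=1,2,4,\dots$, run the following phase on slots $t_0+1,\dots,2t_0$.
> 1. Set $\gamma=\min\{1,C_1\sqrt{Vh^D\iota/(\rho t_0)}\}$.
> 2. If $\gamma=1$, the *pool* of each SBS consists of all hypercubes. Otherwise let $\bar Y_{np}$ be the average counter value over slots $t\le t_0$ with $x_n^t\in p$ (zero if there are none). The pool of SBS $n$ is $\{p:\bar Y_{np}\le\min_{p'}\bar Y_{np'}+3\gamma\}$.
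> 3. In each slot, let $p$ be the hypercube containing $x_n^t$. Put $\hat v_n(0)=0$. For $f>0$, let $\hat v_n(f)$ be the ucb of the values $u_n(f;\lambda)$, over the demands $\lambda$ observed at $(n,p)$ in this phase.
> 4. If $p$ is pooled, replace $\hat v_n(f)$ by $\min\{\hat v_n(f),\mathrm{ucb}_n+5\gamma\}$. Here $\mathrm{ucb}_n$ is the ucb of all demands observed in the pool of SBS $n$ in this phase.
> 5. Rent the solver's output for the values $\hat v_n(f)$.

The counter finds the hypercubes where an SBS is close to its lowest demand. A few rentals can then rule out all of them together.

### B. Performance Analysis with Approximate Solutions

Let $\varepsilon=\max\{\varepsilon_1,\varepsilon_2\}$, where
$$\varepsilon_1=\min\Big\{1,\Big(\frac{\Lambda}{mT}\Big)^{\frac{\alpha}{2\alpha+D}}\Big\},\qquad 
\varepsilon_2=\min\Big\{1,\Big(\frac VT\Big)^{\frac{\alpha}{2\alpha+D}},\Big(\frac N{mT}\Big)^{\frac{\alpha}{\alpha+D}}\Big\}.$$
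In this section, hidden factors may also depend on $L,\alpha,D,\rho$ and $\ln\max_n|F_n|$.

**Theorem 4 (Minimax regret for Hölder demand).** Under Assumptions 1–3, Algorithm 2 with $h=\lceil\varepsilon^{-1/\alpha}\rceil$ satisfies
$$R^\delta(T)=\tilde O\big(\min\{mT,\ N+mT\varepsilon\}\big).$$
Conversely, let $N\ge Cm$, and let $T$ exceed a constant depending on $\alpha$ and $D$. On a network with unit prices and budget $m$, every algorithm has $R^1(T)=\Omega(\min\{mT,N+mT\varepsilon\})$ in some environment satisfying these assumptions. Both statements include $V=\infty$.

*Proof.* See Appendix E. ∎

The per-slot problem is a multiple-choice knapsack, which has a fully polynomial approximation scheme [19]. Taking $\delta=1+1/T$ therefore gives the same bound for $R^1(T)$ in polynomial time.

For constant $m,\Lambda,V$, the number of slots needed to reach a small average regret $r$ is, up to logarithmic factors,
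$$N/r+r^{-2-D/\alpha}\ \text{ with the counter},\qquad N\,r^{-1-D/\alpha}+r^{-2-D/\alpha}\ \text{ without it}.$$
With the counter, the cost of many sites and the cost of a rich context add instead of multiplying.

## VI. Conclusion

We determined how much anonymous cloud traffic helps an ASP that learns where to rent. It replaces the number of sites by the total load in the leading regret term, and we found the price of its noise up to logarithmic factors. Two questions remain open for general policy classes: the optimal dependence on $m$, and the regret when the context distribution is unknown. For Hölder demand with independent sites, Theorem 4 answers both.

## Appendix A: Proof of Lemma 2

Fix $n$ and $\mathbf x$, and consider $\sum_\pi P(\pi)J_n^\pi(\mathbf x)$. Each light group contributes less than $\theta$. The heavy groups together contribute at most $p_n\mathbf 1\{p_n<\theta\}\le\theta$. There are at most $H$ groups, so
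$$\sum_\pi P(\pi)J_n^\pi(\mathbf x)\le H\theta .\tag{6}$$
Since also $j^\pi\le\sum_na_n^\pi\le m$, we obtain
$$\sum_\pi P(\pi)j^\pi\le\min\{m,NH\theta\}=\bar j.\tag{7}$$

Define the optimistic utility
$$\tilde U(\pi)=\sum_n\mathbb E_t\big[(I_n^\pi-J_n^\pi)u_n(\pi_n;\lambda_n)+J_n^\pi\mu_n\big].$$
The omitted SBSs contribute at most $N2^{-H}\le1/T$ to $U(\pi)$. Hence (1) and (6) give
$$\tilde U(\pi)\ge U(\pi)-1/T,\qquad \langle P,\tilde U-U\rangle\le H\theta\Lambda .\tag{8}$$

The draw $\pi^t$ is independent of the current contexts and demands. Together with Lemma 1, this gives
$$\begin{aligned}
\mathbb E_t\hat g_{\rm dir}(\pi)&=\textstyle\sum_n\mathbb E_t[(I_n^\pi-J_n^\pi)u_n(\pi_n;\lambda_n)],\\
\mathbb E_t\hat g_{\rm lev}(\pi)&=\textstyle\sum_nj_n^\pi\,\mathbb E_t[\omega_{G_n^\pi}\mu_n],\\
\mathbb E_t[(Y-\hat Y)W^\pi]&=\textstyle\sum_n\big(\mathbb E_t[J_n^\pi\mu_n]-j_n^\pi\,\mathbb E_t[\omega_{G_n^\pi}\mu_n]\big).
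\end{aligned}$$
These three quantities sum to $\tilde U(\pi)$.

It remains to account for clipping. By (3), $\omega_{G_n^\pi}\le2/a_n^\pi$. This function has mean one, so its second moment is at most $2/a_n^\pi$. As $j_n^\pi\le a_n^\pi$, we get $\mathbb E_t(r_n^\pi)^2\le j_n^\pi+2(j_n^\pi)^2/a_n^\pi\le3j_n^\pi$. Therefore
$$\mathbb E_t(W^\pi)^2\le3j^\pi/\kappa,\qquad \mathbb E_t(\xi W^\pi)^2\le3\bar Vj^\pi .\tag{9}$$

Since $y^2\le e^y$ for $y\ge0$, Assumption 2 gives $\mathbb E_t(Y-\hat Y-\xi)^2\le\sigma^2/T$. So replacing $Y-\hat Y$ by $\xi$ changes the third expectation by at most
$$\sqrt{3Vj^\pi/T}\le\tfrac32\eta\bar Vj^\pi+\tfrac1{2\eta T}.$$
Since $(|y|-1/\eta)_+\le\eta y^2/4$, clipping $\xi W^\pi$ changes it by at most a further $\frac34\eta\bar Vj^\pi$. Adding the bonus in (4), we conclude that
$$-\frac1{2\eta T}\le\mathbb E_t\hat g(\pi)-\tilde U(\pi)\le6\eta\bar Vj^\pi+\frac1{2\eta T}.$$
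Combine this with (7), (8) and $\eta\le1$. ∎

## Appendix B: Proof of Lemma 3

Write $P=P^t$ and $P'=P^{t+1}$. Split $\hat g_{\rm lev}=\hat g_{\rm light}+\hat g_{\rm heavy}$ according to the type of $G_n^\pi$. The divergence $D_\Psi$ is the sum of a barrier part and an entropy part. We charge $\hat g_{\rm light}$ to the former and the rest of the score to the latter.

For a group $G$ at SBS $n$, put $s_G=\hat\nu_G\bar P(G)$. Then $s_G\in[0,1]$ and $\mathbb E_ts_G\le P(G)\,\mathbb E_t\lambda_n$.

*Barrier part.* Let $y_G=\bar P'(G)/\bar P(G)-1$. In a light group $j_n^\pi=a_n^\pi$, so
$$\langle P'-P,\hat g_{\rm light}\rangle=\sum_{G\text{ light}}s_Gy_G .$$
Each group contributes $2(y_G-\ln(1+y_G))\ge0$ to $D_\Psi$. For $s\in[0,1]$,
$$\sup_{y>-1}\big[sy-2(y-\ln(1+y))\big]=-s-2\ln(1-s/2)\le s .$$
The expected contribution of this part is therefore at most $\sum_{G\text{ light}}\mathbb E_ts_G\le H\theta\Lambda$.

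*Entropy part.* Let $g=\hat g_{\rm dir}+\hat g_{\rm heavy}+\hat g_{\rm cnt}$. The sums defining $\hat g_{\rm dir}$ and $\hat g_{\rm heavy}$ have at most $m$ nonzero terms, because each term contains $A_n$. A term of $\hat g_{\rm dir}$ is at most $1/\theta$. By (3), a term of $\hat g_{\rm heavy}$ is at most $2s_G/P(G)\le2/\theta$. Also $\eta\hat g_{\rm cnt}\le1+3(\eta\bar V)(\eta m)\le4$. Thus $\eta g\le7$.

Maximizing over all nonnegative vectors $P'$, and using $e^y-1-y\le23y^2$ for $y\le7$, gives
$$\langle P'-P,g\rangle-\frac1\eta\mathrm{KL}(P'\|P)\le\frac1\eta\sum_\pi P(\pi)\big(e^{\eta g(\pi)}-1-\eta g(\pi)\big)\le23\eta\langle P,g^2\rangle .$$
Cauchy–Schwarz over the at most $m$ nonzero terms yields
$$\mathbb E_t\langle P,\hat g_{\rm dir}^2\rangle\le m\,\mathbb E_t\sum_n\frac{A_n\lambda_n}{p_n}\le m\Lambda,\qquad
\mathbb E_t\langle P,\hat g_{\rm heavy}^2\rangle\le4m\sum_{G\text{ heavy}}\frac{\mathbb E_ts_G}{P(G)}\le4mH\Lambda .$$
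By (9) and $\eta^2\bar Vj^\pi\le1$, we have $\mathbb E_t\hat g_{\rm cnt}(\pi)^2\le24\bar Vj^\pi$. Using (7),
$$\mathbb E_t\langle P,g^2\rangle\le3(m\Lambda+4mH\Lambda+24\bar V\bar j).$$
Adding the two parts proves the lemma. ∎

## Appendix C: Proof of Theorem 2

Suppose first that $\Phi<R_0$. Then $ZN\le mT$, so $Z\le T$. Also $\Gamma\le R_0$. We distinguish the two possible values of $\Gamma$.

- If $\Gamma=\sqrt{mVTd}$, then $\eta mVT\le\Gamma$ and $Vd=\Gamma^2/(mT)\le\Gamma$.
- If $\Gamma=(mNVTd^2)^{1/3}$, then $\eta^2mNVT\le\Gamma$ and $Vd=\Gamma^3/(mNTd)\le\Gamma$.

In both cases $d/\eta\le\bar Vd+\sqrt{m\Lambda Td}+\Gamma$ and $\eta m\Lambda T\le\sqrt{m\Lambda Td}$. Theorem 1 gives $R(T)=\tilde O(\Phi)$.

It remains to obtain $O(R_0)$ without the counter. This is essentially known [7], [8], and we include the argument for a general $\mathcal F$. The bound $mT$ is trivial, so assume $\sqrt{mNTd}\le mT$. Set $\eta=\sqrt{d/(mNT)}$, so that $\theta=m\eta\le1$. Drop the barrier from $\Psi$ and use the score
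$$\hat g(\pi)=\sum_{n=1}^NI_n^\pi\Big[\mathbf 1\{p_n\ge\theta\}\frac{A_nu_n(\pi_n;\lambda_n)}{p_n}+\mathbf 1\{p_n<\theta\}\Big].$$
Then $\mathbb E_t\hat g\ge U$ and $\langle P,\mathbb E_t\hat g-U\rangle\le N\theta$. Moreover $\eta\hat g\le1$ and $\mathbb E_t\langle P,\hat g^2\rangle\le mN$. Inequality (5) and the entropy bound of Appendix B give $R(T)\le d/\eta+C\eta mNT=O(\sqrt{mNTd})$. ∎

## Appendix D: Proof of Theorem 3

We construct instances for general $m$, since they are used again in Appendix E.

**The instances.** Choose integers $K,M,k\ge1$ with $m(K+1)\le N$, and a gap $b\in(0,1/16]$. Choose either $\beta=0$, or $\beta=1/8$ with $K\le\Lambda/m$. Each SBS offers one rental, with price 1 and utility equal to its demand. The budget is $m$.

Form $m$ disjoint *teams*, each with one *safe* SBS and $K$ *candidates*. All other SBSs have no demand. In each slot, every candidate has a uniform label $(i,j)\in\{1,\dots,k\}\times\{1,\dots,M\}$. There are two versions.

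- In the *local version*, the labels are determined by independent local contexts.
- In the *shared version*, all labels equal a shared context that is i.i.d. over slots. This version requires $kM\le Z$ and uses $\beta=0$.

A *cell* is a candidate together with a label. It is *present* when the candidate has that label. A *block* consists of the $KM$ cells with a given team and a given $i$. An unknown parameter $\mathbf s$ selects one *hot* cell in each of the $mk$ blocks.

Given the contexts, demands are independent Bernoulli variables. The mean is $\beta+b$ at a safe SBS, $\beta+2b\psi$ in a hot cell, and $\beta$ in any other cell. Here $\psi\equiv1$. For use in Appendix E, the local version also allows $\psi=\psi(x_n)\in[0,1]$, provided that $\psi$ has the same conditional law for every label and equals 1 with probability at least $0.9$.

The demand $\lambda_0$ is an independent Poisson variable of mean $V/2$. In the shared version we add to it an independent Bernoulli$(2b)$ variable for each team with no hot cell present. If $V=\infty$, we set $\lambda_0=0$.

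The load is at most $m((K+1)\beta+3b)\le\Lambda/2$. Given $z$, the counter is a sum of independent Bernoulli and Poisson variables. Its mean is at most $V$ and does not depend on $\mathbf s$, and we take this mean as $\hat Y$. Then $\mathbb E_te^{y(Y-\hat Y)}\le e^{Vy^2}$ for $|y|\le1$. As $2e<6$, Assumptions 1 and 2 hold with $\sigma=\sqrt V$ and $\kappa=1$. The same calculation shows that the local instances with $\lambda_0=0$ would have $V=\Lambda$ if the counter were revealed.

In each team, the policy $\pi_{\mathbf s}$ rents a present hot cell with $\psi=1$ if there is one, and otherwise the safe SBS. There are at most $(KM)^{mk}$ such policies. Let $\tau=T/(kM)$ be the expected number of appearances of a cell.

**Lemma 4.** There is an absolute constant $c_0\in(0,1/2]$ with the following property. Suppose that
$$\tau\ge1,\qquad KM\ge1/c_0,\qquad \frac{\tau b^2}{\beta+b}\le c_0KM,$$
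and, in the local version, that $\tau b^2\le c_0V$. Then every algorithm has regret at least $mbT/(8M)$ against $\pi_{\mathbf s}$ for some $\mathbf s$.

*Proof.* Measure utility relative to renting the $m$ safe SBSs. Within a team, appearances of distinct hot cells are pairwise independent or disjoint. By Bonferroni's inequality, $\pi_{\mathbf s}$ gains at least
$$mbT\Big(\frac{0.9}M-\frac1{2M^2}\Big)\ge\frac{0.4\,mbT}M .$$
For a block, let $Q$ be the number of rentals the algorithm makes in its cells, and let $X$ be the number in its hot cell. The algorithm gains at most $b\sum_{\rm blocks}\mathbb E[2X-Q]$. We show that $\mathbb E[2X-Q]\le\tau/4$ on average over a uniform $\mathbf s$. The average gain is then at most $mbT/(4M)$, which proves the lemma.

Fix a block and the hot cells of all other blocks. Let $\mathbb P_\zeta$ be the law when cell $\zeta$ is hot in this block, and $\mathbb P_0$ the law when none is, with the forecast unchanged. Stop the interaction, before feedback, at the first decision that would raise the block's rental count above $16\tau$. Let $X_\zeta$ count the rentals of $\zeta$ in the completed slots, so that $\sum_\zeta X_\zeta\le16\tau$. Let $S_\zeta$ count the appearances of $\zeta$ in all $T$ slots.

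Considering the cases $Q\le16\tau$ and $Q>16\tau$ separately, we have under $\mathbb P_\zeta$
$$2X-Q\le X_\zeta+(2S_\zeta-16\tau)_+ .\tag{10}$$
The last term is at most $S_\zeta^2/(16\tau)$. Since $\mathbb ES_\zeta^2\le\tau^2+\tau\le2\tau^2$, its mean is at most $\tau/8$.

Next we compare the stopped laws. The sum of a Poisson$(V/2)$ variable and an independent Bernoulli$(q)$ variable has density $1+q(2y/V-1)$ with respect to the Poisson law. For $q,q'\le1/4$, bounding KL by $\chi^2$ shows that two such sums have divergence at most $8(q-q')^2/(3V)$. In one slot, the divergence of the feedback under $\mathbb P_0$ from that under $\mathbb P_\zeta$ is therefore as follows.

- If $\zeta$ is absent, it is zero.
- If $\zeta$ is present and not rented, it is at most $Cb^2/V$ in the local version, by data processing. It is zero in the shared version, because the extra Bernoulli variable only moves between $\lambda_0$ and an unobserved SBS.
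- If $\zeta$ is present and rented, reveal all demands. The candidate contributes at most $Cb^2/(\beta+b)$, by the Bernoulli bound $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$. In the shared version, $\lambda_0$ adds at most $Cb^2/V\le Cb^2/(\beta+b)$.

By the chain rule, the stopped laws satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\zeta)\le\frac{Cb^2}{\beta+b}\,\mathbb E_0X_\zeta+\frac{C\tau b^2}V,$$
where the last term is absent in the shared version. The average of $\mathbb E_0X_\zeta$ over $\zeta$ is at most $16\tau/(KM)$, so the average divergence is at most $Cc_0$. Since $0\le X_\zeta\le16\tau$, Pinsker's and Jensen's inequalities give
$$\frac1{KM}\sum_\zeta\mathbb E_\zeta X_\zeta\le16\tau\big(c_0+\sqrt{Cc_0}\big)\le\frac\tau8$$
for small $c_0$. Together with (10), this is the required bound. ∎

**Choice of parameters.** Let $m=1$, $k=\lfloor d/\ln(NT)\rfloor$ and $M_0=\lceil1/c_0\rceil$. For $N,T\ge C$ we have $1\le k\le T/M_0$ and $N-1\ge M_0$. Let $c_1$ be a small absolute constant. Each choice below has $M\le T$, so the class $\{\pi_{\mathbf s}\}$ has size at most $(NT)^k\le e^d$.

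(a) Use the local version with $\beta=1/8$, $K=\lceil\Lambda/2\rceil$, $M=M_0$ and $b=c_1\min\{1,\sqrt{\Lambda k/T}\}$. Then $\tau b^2\le c_1^2\Lambda$, so Lemma 4 applies. The regret is at least $c\min\{T,\sqrt{\Lambda Tk}\}$.

(b) Let $R=\min\{T,\sqrt{NTk},\sqrt{VTk},(NVTk^2)^{1/3}\}$. Use the local version with $\beta=0$, $K=N-1$, $M=\lceil R/(Nk)\rceil$ and $b=c_1RM/T$. From $M\le1+R/(Nk)$ we get $kM\le T$ and $b\le2c_1$. Furthermore,
$$\tau b=\frac{c_1R}k\le c_1NM,\qquad \tau b^2\le c_1^2\Big(\frac{R^2}{kT}+\frac{R^3}{Nk^2T}\Big)\le2c_1^2V .$$
Lemma 4 gives regret at least $c_1R/8$.

(c) Let $R=\min\{T,\sqrt{NTk},ZN/2\}$. Use the shared version with the formulas of (b), replacing $k$ by $k'=\min\{k,Z\}$. If $M=1$, then $k'M\le Z$ and $b\le c_1$. If $M\ge2$, then $k'<R/N\le Z/2$, so $k'=k$, $k'M\le Z$ and $b\le2c_1$. The conditions $\tau\ge1$ and $\tau b\le c_1NM$ hold as in (b). The regret is at least $c_1R/8$.

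The largest of the three bounds is at least a constant times $\Phi$ with $d$ replaced by $k$. That value is at least $(k/d)\Phi\ge\Phi/(2\ln(NT))$. ∎

## Appendix E: Proof of Theorem 4

**Upper bound.** We may assume $\varepsilon<1$, since the bound $mT$ is trivial. Let $\mu_{np}$ and $v_{np}(f)$ be the means of $\lambda_n$ and $u_n(f;\lambda_n)$ given $x_n\in p$. Put $\nu_n=\min_p\mu_{np}$. Then
$$v_{np}(f)\le\mu_{np},\qquad \sum_{n,p}\mu_{np}\le\Lambda h^D/\rho .\tag{11}$$
Replacing $v_n(f,x)$ by $v_{np}(f)$ changes the $\delta$-regret by at most $2mTL(\sqrt D/h)^\alpha$.

*Accuracy of the pools.* Consider a phase with $\gamma<1$. By the Chernoff bound, a given pair $(n,p)$ has appeared at least $\rho t_0/(2h^D)\ge\iota$ times, except with probability $e^{-\iota}$.

Given $x_n\in p$, the counter has mean $\mu_{np}+\mathbb E[Y-\lambda_n]$. By independence, it can be coupled to within 1 of an unconditioned copy. Hence $\mathbb E[\exp(|Y-\hat Y|/\sqrt V)\mid x_n\in p]\le6e$. For large $C_1$, Bernstein's inequality for sub-exponential variables gives
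$$\big|\bar Y_{np}-\mu_{np}-\mathbb E[Y-\lambda_n]\big|\le\gamma,$$
except with probability $2e^{-\iota}$. When this holds for all $p$,
$$\mu_{np}\le\nu_n+5\gamma\ \text{ for pooled }p,\qquad \mu_{np}\ge\gamma\ \text{ for unpooled }p.\tag{12}$$
If $\gamma=1$, then (12) is trivial.

*Confidence bounds.* Suppose that $s$ successive observations in $[0,1]$ have conditional means in a fixed interval $[\nu,\nu']$. The Chernoff bounds give $\nu-\sqrt{2\nu\iota/s}\le\bar y\le(\sqrt{\nu'}+\sqrt{\iota/s})^2$, except with probability $2e^{-\iota}$. This implies
$$\nu\le\mathrm{ucb}\le\big(\sqrt{\nu'}+3\sqrt{\iota/s}\big)^2,\tag{13}$$
which also holds for an empty list.

Decisions depend on the current contexts only through their hypercubes. So (13) applies in step 3 with $\nu=\nu'=v_{np}(f)$. Given (12), it applies in step 4 with $\nu=\nu_n$ and $\nu'=\nu_n+5\gamma$. Take a union bound over phases, SBSs, hypercubes, capacities and sample sizes. Then (12) and (13) hold throughout with probability at least $1-1/T$. The failure event adds at most $m$ to the regret.

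*Regret in a phase.* On the good event $\hat v_n(f)\ge v_{np}(f)$. By the solver's guarantee, the $\delta$-regret of a slot is at most the sum of $\hat v_n(f_n^t)-v_{np}(f_n^t)$ over the rented SBSs. Let $s$ and $s_n$ be the sample sizes in steps 3 and 4. Every summand is at most
$$6\sqrt{\mu_{np}\iota/s}+9\iota/s .\tag{14}$$
For pooled $p$, step 4 also bounds it by $2\mu_{np}+15\gamma+18\iota/s_n$. Use (14) when $\iota/s\le\mu_{np}$, and this second bound otherwise. A pooled summand is then at most
$$15\sqrt{\mu_{np}\iota/s}+15\gamma+18\iota/s_n .\tag{15}$$

A phase has at most $mt_0$ rentals. By Cauchy–Schwarz and (11), the square-root terms sum to $\tilde O(\sqrt{m\Lambda h^Dt_0})$. The other terms can be bounded in two ways.

- Using (14) everywhere, they sum to $\tilde O(Nh^D)$.
- Using (15) on the pools, the pooled terms sum to $\tilde O(mt_0\gamma+N)$. Unpooled pairs exist only if $\gamma<1$. By (11), (12) and $\Lambda\le V$, there are at most $\Lambda h^D/(\rho\gamma)\le\sqrt{Vh^Dt_0/\rho}$ of them, and each contributes $\tilde O(1)$.

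Summing over phases,
$$R^\delta(T)=\tilde O\Big(N+\sqrt{m\Lambda h^DT}+\min\big\{Nh^D,\ m\sqrt{Vh^DT}\big\}+mTh^{-\alpha}\Big).$$
We have $h^D\le2^D\varepsilon^{-D/\alpha}$ and $h^{-\alpha}\le\varepsilon$. From $\varepsilon\ge\varepsilon_1$ we get $\Lambda\varepsilon^{-D/\alpha}\le mT\varepsilon^2$. From $\varepsilon\ge\varepsilon_2$ we get either $V\varepsilon^{-D/\alpha}\le T\varepsilon^2$ or $N\varepsilon^{-D/\alpha}\le mT\varepsilon$. Hence $R^\delta(T)=\tilde O(N+mT\varepsilon)$.

**Lower bound.** Use the local version of Appendix D with uniform contexts, $M=M_0$ and $h=M_0\lceil\varepsilon^{-1/\alpha}\rceil$. The labels are the $kM=h^D$ hypercubes. On a hypercube $p$, set
$$\psi(x)=\min\{1,\ 20Dh\operatorname{dist}(x,\partial p)\}.$$
This equals 1 on a fraction $(1-1/(10D))^D\ge0.9$ of $p$. The mean demands are $\alpha$-Hölder with constant $2b(20Dh)^\alpha$. This is at most $L$ for $b=c_2\varepsilon$, where $c_2>0$ is small and depends only on $L,\alpha,D$.

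Since $\varepsilon\ge T^{-\alpha/(2\alpha+D)}$, we have $\tau=T/h^D\ge1$ for large $T$. Also $\tau\le T\varepsilon^{D/\alpha}$.

- If $\varepsilon=\varepsilon_1$, take $\beta=1/8$ and $K=\lceil\Lambda/(2m)\rceil$. Then $\tau b^2\le c_2^2\Lambda/m$.
- If $\varepsilon=\varepsilon_2$, take $\beta=0$ and $K=\lfloor N/m\rfloor-1$. Then $\tau b\le c_2N/m$ and $\tau b^2\le c_2^2V$.

In both cases Lemma 4 gives regret $\Omega(mT\varepsilon)$ against some $\pi_{\mathbf s}$, and hence against the Oracle.

Finally, use the shared version with $k=M=Z=1$, $K=\lfloor N/m\rfloor-1$ and $b=c_2\min\{1,N/(mT)\}$. The demands do not depend on the local contexts, so Assumption 3 holds with uniform contexts. Lemma 4 gives regret $\Omega(\min\{mT,N\})$. The larger of the two lower bounds proves the claim. ∎
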